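# Exact Nash equilibria and optimal sample rates in multi-robot motion planning at generic safety margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the open-loop game in which $N$ robots with separate vector-valued costs must reach their goals while keeping a safety margin $r$ from obstacles and from one another. We assume Lipschitz data, integral-plus-terminal costs, a finite horizon, and an initial plan with positive slack, in which robots may be inactive. No convexity, controllability, steering function or constraint qualification is needed. We give a deterministic, distributed anytime algorithm and prove the following. (i) For all but countably many $r$ within the initial slack, the costs converge and every limit point is an exact Nash equilibrium of the continuous game, even against deviations with zero clearance. (ii) With $K$ samples per robot in state dimension $n$, the Nash gap averaged over $r$ is $O(NK^{-1/n})$. For fixed dimensions and random $r$, a certified $\varepsilon$-equilibrium is found with high probability in time polynomial in $N$ and $1/\varepsilon$. (iii) Among algorithms that learn the obstacles through point samples, this rate is optimal for $n\ge2$, and the countable exceptional set is unavoidable if outputs must be feasible.

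## I. Introduction

A motion planner for a team of robots must bring each robot to its goal without collisions. Searching the joint state space takes time exponential in the size of the team. When the robots are self-interested, a natural target is a Nash equilibrium, and one may hope to reach it by planning for one robot at a time.

Zhu, Otte, Chaudhari and Frazzoli [1] took this approach in their iNash-trajectory algorithm, which plays better responses on growing random graphs. Their main theorem states that the costs converge and that every limit point is a Nash equilibrium. It gives no rate, and each response enumerates the paths of a graph. Moreover, its proof excludes only *strongly feasible* deviations, which keep a positive extra distance from the other robots.

This last restriction matters. Robots that minimize their costs press against the constraints, and a passage that is closed at every iteration can open in the limit. Section IV gives a Lipschitz game in which even exact best responses converge to a non-equilibrium for every safety margin $r\in(0,1)$.

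*Contributions.* We propose the margin-Nash algorithm. It solves the games for all margins $r\in(0,1)$ together and passes unilateral improvements from larger margins to smaller ones. We assume Lipschitz data, integral-plus-terminal costs, a finite horizon and an initial profile of margin at least one. The results are as follows.

- For all but countably many $r$, each robot's cost converges and every limit point is a Nash equilibrium against *all* feasible deviations (Theorem 3.1).
- Each output is feasible and comes with a computed upper bound on its Nash gap in the continuous game. The mean of this bound over $r$ is $O(NK^{-1/n})$. For *every* $r$, the gap is of this order against deviations with extra clearance of order $K^{-1/n}$. For fixed dimensions, the work is polynomial in $N$ and $K$ (Theorem 3.1 and Lemma 3.5).
- In the point-sampling model, the mean rate is optimal in both $N$ and $K$ when $n\ge2$. Any prescribed countable set of margins can be forced to be exceptional for all algorithms with feasible outputs (Theorems 3.2 and 3.3).

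Our costs and horizon are more restricted than those of [1], which allows any continuous cost. On the other hand, we need no steering procedure. We do not solve the feasibility problem, which is PSPACE-hard [2]. Robots that are active in the initial profile stay active, and the others may remain inactive.

*Literature review.* Game-theoretic planning on roadmaps goes back to LaValle and Hutchinson [3]. The closest recent work is the nested search of Engle et al. [4]. It allows coupled costs and selects a best equilibrium. Its guarantee concerns deviations within a fixed graph, and its branching factor is exponential in $N$. Sampling guarantees for a single robot [5] and for cooperative teams [6] compare with solutions that have clearance or are limits of such solutions.

A second group of papers studies best responses in potential games [7]. Mai et al. [8] obtain finite convergence to an $\varepsilon$-equilibrium, given exact best responses and with collisions treated by penalties. Käfer et al. [9] treat hard constraints in highway driving and assume a bound on the error of each response. With hard nonconvex constraints, obtaining such a bound is itself a main difficulty, because the value of a best response is discontinuous.

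For games with shared constraints, the Gauss–Seidel theory of Facchinei, Piccialli and Sciandrone [10] assumes that the feasible sets are inner semicontinuous; see also [11]. Jordan and Kamgarpour [12] reach an $\varepsilon$-equilibrium in $O(\varepsilon^{-3})$ steps from a strictly feasible point, under playerwise concavity and a constraint qualification. We replace such regularity hypotheses by a generic choice of one scalar.

Several of our tools are borrowed. Using monotonicity in a parameter to get a conclusion for almost all of its values is in the spirit of Struwe's monotonicity trick [13], and a random margin is a form of smoothed analysis [14]. Our anchors follow the finite-injury priority method of Friedberg and Muchnik [15]. The single-robot search is a standard grid-pruned forward search [16], [17]. The lower bounds use the hidden-bump method [18].

## II. Problem formulation

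Robot $i\in\{1,\dots,N\}$ has the dynamics
$$\dot x_i=f_i(x_i,u_i),\qquad x_i(0)=x_i^{\rm init}\in\mathbb R^{n_i},\qquad u_i(t)\in U_i,$$
where $U_i\subseteq[-1,1]^{m_i}$ is nonempty and compact, $n_i\le n$ and $m_i\le m$. It chooses a measurable control and a final time $t_f\in[0,T]$, and it stays parked at $x_i(t_f)$ during $[t_f,T]$. Its cost is the vector
$$c=\int_0^{t_f}\ell_i(x_i,u_i)\,dt+\kappa_i(x_i(t_f))\in\mathbb R^p,$$
where $\ell_i$ and $\kappa_i$ have nonnegative components.

At margin $r$, the free set of robot $i$ is $\{g_i^F\ge r\}$ and its goal set is $\{g_i^G\ge r\}$. Each pair of robots must satisfy $\psi_{ij}(t,x_i(t),x_j(t))\ge r$, where $\psi_{ij}(t,x,x')=\psi_{ji}(t,x',x)$. Signed distances are the typical choice for these real-valued functions.

**Assumption 2.1.** The functions $f_i,\ell_i,\kappa_i,g_i^F,g_i^G,\psi_{ij}$ are $L$-Lipschitz, and $f_i,\ell_i,\kappa_i$ are bounded in norm by $L$.

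Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $n,m,p,L,T$.

An *executable plan* is a pair $(x_i,c)\in C([0,T];\mathbb R^{n_i})\times\mathbb R^p$ that arises as above. As in the algorithm of [1], a robot may also be *inactive*, written $\bot$. It then neither faces nor imposes constraints, and it pays $B=L(T+1)+1$ in every component, which is more than any executable plan costs.

Let $\Sigma_i$ be the closure of the set of executable plans, together with the isolated point $\bot$. It is compact by the Arzelà–Ascoli theorem. If the sets $(f_i,\ell_i)(x,U_i)$ are convex, the closure adds nothing, by Filippov's theorem. Otherwise it adds relaxed trajectories, which we allow as deviations and as limit points. Active robots in our outputs always have executable plans.

A *profile* is an element $\sigma=(\sigma^{[i]})_i$ of $\prod_i\Sigma_i$. We write $c(\sigma^{[i]})\in\mathbb R^p$ and $c(\sigma)\in\mathbb R^{Np}$ for its costs. For an active robot $i$, put
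$$\operatorname{mar}_i(\sigma)=\min\Big\{\min_t g_i^F(x_i(t)),\ \ g_i^G(x_i(T)),\ \min_{j\ne i\text{ active}}\min_t\psi_{ij}(t,x_i(t),x_j(t))\Big\}.$$
For an inactive robot put $\operatorname{mar}_i=+\infty$, and let $\operatorname{mar}=\min_i\operatorname{mar}_i$. These functions are continuous.

**Definition 2.1 (Nash equilibrium).** A profile $\sigma$ is a Nash equilibrium at margin $r$ if $\operatorname{mar}(\sigma)\ge r$ and no robot $i$ has a plan $\tau\in\Sigma_i$ such that $\operatorname{mar}_i(\tau,\sigma^{[-i]})\ge r$, $c(\tau)\le c(\sigma^{[i]})$ componentwise, and $c(\tau)\ne c(\sigma^{[i]})$.

To measure a cost reduction $d\in\mathbb R^p$, we count losses twice:
$$\Gamma(d)=\sum_{b=1}^p\min\{d_b,2d_b\}.$$
This enlarges the Pareto cone, as in the theory of proper efficiency [19].

**Definition 2.2 (Nash gap).** For $r\in\mathbb R$, $\operatorname{Gap}(\sigma,r)$ is the supremum of $0$ and of the gains $\Gamma(c(\sigma^{[i]})-c(\tau))$, over all $i$ and all $\tau\in\Sigma_i$ with $\operatorname{mar}_i(\tau,\sigma^{[-i]})\ge r$.

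For $p=1$ this is the usual Nash gap. It is nonincreasing in $r$. If $\operatorname{mar}(\sigma)\ge r$ and $\operatorname{Gap}(\sigma,r)=0$, then $\sigma$ is a Nash equilibrium at margin $r$.

Let the *potential* $P(\sigma)$ be the sum of all entries of $c(\sigma)$, so that
$$0\le P\le W:=NpB.$$
Write $\sigma'\preceq\sigma$ if $\Gamma(c(\sigma^{[i]})-c(\sigma'^{[i]}))\ge0$ for all $i$. For $p=1$ this says that no robot is worse off in $\sigma'$. The relation is transitive because $\Gamma$ is superadditive. If $\Gamma(d)\ge0$, the negative part of $d$ has at most half the mass of the positive part, so $\|d\|_1\le3\sum_b d_b$. Hence
$$\sigma'\preceq\sigma\quad\Longrightarrow\quad\|c(\sigma)-c(\sigma')\|_1\le3\big(P(\sigma)-P(\sigma')\big).\tag{1}$$

**Assumption 2.2.** A profile $\sigma_{\rm init}$ of executable or inactive plans is given, and $\operatorname{mar}(\sigma_{\rm init})\ge1$.

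The profile in which all robots are inactive always qualifies. Any joint plan that satisfies the nominal constraints ($r=0$) with slack at least $\lambda>0$ also qualifies, once the constraint functions are divided by $\lambda$ and $L$ is adjusted. The margins $r\in(0,1)$ then correspond to physical margins in $(0,\lambda)$.

### A. Primitives

At iteration $k$, put $h=2^{-k}$, $M=M_02^k$ and $\delta=T/M$, where $M_0$ is a sufficiently large integer constant. Put $D=n+p$. We count as one operation an arithmetic step on real numbers, an evaluation of the data, or an integration of one robot's dynamics and running cost under a constant control.

*a) Sampling.* Robot $i$ evaluates $g_i^F$ and $g_i^G$ at the points of $\delta\mathbb Z^{n_i}$ in the cube of half-side $LT+\delta$ about $x_i^{\rm init}$. We write $\hat g(x)$ for the value at the sample nearest to $x$. On reachable states, $|\hat g-g|\le C\delta$. The algorithm has no other access to these two functions.

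*b) Moves.* Fix a $\delta$-net of $U_i$ with $O(\delta^{-m})$ points. A *move* is a control on $[0,\delta]$ with at most $D+1$ constant pieces. Its values lie in the net and its switching times are multiples of $\delta/M$.

*c) Collision check.* Given a profile $\sigma$ and a level $q$, a state $x$ of robot $i$ *passes at step $l$* if $\hat g_i^F(x)\ge q+h/2$ and $\psi_{ij}(l\delta,x,x_j(l\delta))\ge q+h/2$ for every active $j\ne i$.

*d) Search.* Robot $i$ builds layers $Z_0,\dots,Z_M$ of nodes $z=(x,y)$, where $y$ is the accumulated running cost. The layer $Z_0$ consists of $(x_i^{\rm init},0)$ if this state passes at step $0$, and is empty otherwise. To form $Z_{l+1}$, the robot applies every move to every node of $Z_l$ and discards the endpoints that fail at step $l+1$. It then keeps one survivor in each occupied cube of a grid of side $\delta^2$.

A node $(x,y)\in Z_l$ is a *candidate* if $\hat g_i^G(x)\ge q+h/2$ and $x$ passes at steps $l,\dots,M$. It represents an executable plan with $t_f=l\delta$.

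*e) Improvement.* In ${\tt Improve}(\sigma,q)$, every robot runs the search. It selects a plan $\tau$ of largest gain $\Gamma(c(\sigma^{[i]})-c(\tau))$ among its candidates and its current plan. One robot with the largest gain switches to its selection, and the resulting profile is returned. Ties are broken by a fixed rule.

## III. The margin-Nash algorithm

### A. Algorithm statement

Iteration $k$ sweeps down the *rungs* $q=1,1-h,\dots,h$ and computes a profile $\xi_q$ of margin at least $q$ for each of them.

Between iterations the robots keep only a list of *anchors* $(\pi_s,a_s)$, $s=0,1,\dots$, where $\pi_s$ is a profile of margin at least $a_s$. Anchors of smaller index are called *older*. Anchor $s$ has the tolerance $\theta_s=2^{-s}W$. It is *visible* from the rung $q$ if $a_s<q$ and no older anchor has its position in $(a_s,q)$.

**Algorithm 1 (margin-Nash).** Start with the single anchor $(\pi_0,a_0)=(\sigma_{\rm init},1)$. For $k=1,2,\dots$, declare all anchors awake and perform Steps 1–4 for $q=1,1-h,\dots,h$ in this order.

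1. If an awake anchor $s$ has $a_s=q$, set $\sigma\leftarrow\pi_s$. This is a *restart*. Otherwise set $\sigma\leftarrow\xi_{q+h}$, and replace it by $\rho_{q+2h}$ if there was no restart at $q+h$ and $P(\rho_{q+2h})<P(\sigma)$.
2. While $\sigma'={\tt Improve}(\sigma,q)$ satisfies $P(\sigma')<P(\sigma)-Wh$, set $\sigma\leftarrow\sigma'$.
3. Set $\xi_q\leftarrow\sigma$ and $\rho_q\leftarrow{\tt Improve}(\xi_q,q-2h)$.
4. *Test* each awake anchor $s$ visible from $q$, oldest first, by computing $\omega={\tt Improve}(\xi_q,a_s-h)$. If $P(\omega)<P(\pi_s)-\theta_s$, *update* the anchor: set $(\pi_s,a_s)\leftarrow(\omega,a_s-h)$, put it to sleep, and delete all younger anchors.

After the sweep:

5. If no anchor was updated in this iteration, append the anchor $(\xi_q,q)$, where $q$ is a rung farthest from the set of anchor positions.
6. For $r\in(q-h,q]$, output $\sigma_k(r)=\xi_q$ and the certificate $\varepsilon_k(r)$ defined next.

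The restarts divide the rungs into *blocks*. Let $q_0>\dots>q_J$ be a block, with its restart at $q_0$, and put $P_j=P(\xi_{q_j})$ for $0\le j\le J$. If the next block restarts from anchor $s'$, put $P_{J+1}=P_{J+2}=P(\pi_{s'})-\theta_{s'}$. For the last block put $P_{J+1}=P_{J+2}=0$. Then
$$\varepsilon_k(r)=P_j-P_{j+2}+h\qquad\text{for } r\in(q_j-h,q_j].\tag{2}$$

### B. Discussion

A finite search may miss a deviation whose margin is exactly $r$. It does find a nearby deviation of slightly smaller margin. That deviation cannot be used at $r$, but it lowers the potential two rungs further down. Since the potential is bounded, the gap can be large on only a few rungs. This gives the rate.

The anchors control the limit. A deviation that becomes feasible only at a limit point is eventually feasible at any fixed smaller margin, so Step 4 detects it. The tolerances make each anchor settle, and the visibility rule confines the later costs between settled anchors.

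Each output is obtained from $\sigma_{\rm init}$ by a chain of feasible unilateral changes of nonnegative gain. The potential is used only to select among such chains. Successive outputs may come from different chains, so the costs need not be monotone in $k$.

### C. Analysis

Assumptions 2.1 and 2.2 are in force throughout. We begin with the single-robot search.

**Lemma 3.1 (Improvement).** Let $\operatorname{mar}(\sigma)\ge q$ and $\sigma'={\tt Improve}(\sigma,q)$. Then $\operatorname{mar}(\sigma')\ge q$, $\sigma'\preceq\sigma$, and
$$\operatorname{Gap}(\sigma,q+h)\le P(\sigma)-P(\sigma')+h.\tag{3}$$

*Proof.* We choose $M_0$ so that each of the finitely many error bounds $C\delta$ below is at most $h/4$.

All trajectories are $L$-Lipschitz in time. A candidate therefore has margin at least $q+h/2-C\delta\ge q$ against $\sigma^{[-i]}$. Constraints that do not involve the switching robot are unchanged, so $\operatorname{mar}(\sigma')\ge q$. The current plan has gain zero, so $\sigma'\preceq\sigma$.

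Let $\tau$ be an executable plan with $\operatorname{mar}_i(\tau,\sigma^{[-i]})\ge q+3h/4$. Let $z(t)=(x(t),y(t))$ be its state and accumulated cost. Put $F=(f_i,\ell_i)$ and $l^*=\lfloor t_f/\delta\rfloor$. For $l<l^*$,
$$z((l+1)\delta)=z(l\delta)+\delta v+O(\delta^2),\qquad v=\frac1\delta\int_{l\delta}^{(l+1)\delta}F(x(l\delta),u(t))\,dt.$$
By Carathéodory's theorem, $v$ is a convex combination of $D+1$ points of $F(x(l\delta),U_i)$. Round their controls to the net, and round the partial sums of their weights to multiples of $1/M$. This defines a move and changes $v$ by $O(\delta)$. Applied to a node at distance $e$ from $z(l\delta)$, the move ends within $(1+C\delta)e+C\delta^2$ of $z((l+1)\delta)$.

Enlarge $C$ so that this bound also covers the diameter $\sqrt D\delta^2$ of a grid cube. Define $e_0=0$ and $e_{l+1}=(1+C\delta)e_l+C\delta^2$. Then $e_l\le\exp(CT)\,\delta$ for $l\le M$.

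By induction, $Z_l$ contains a node within $e_l$ of $z(l\delta)$ for every $l\le l^*$. Indeed, the initial state passes. The endpoint constructed above is within $O(\delta)$ of $z((l+1)\delta)$, so it passes too, and some survivor in its cube is kept.

For $t\ge l^*\delta$ we have $\|x(t)-x(l^*\delta)\|\le L\delta$. The node found in $Z_{l^*}$ is therefore a candidate, and its cost is within $C\delta$ of $c(\tau)$ in $\|\cdot\|_1$. Since $\Gamma$ is $2$-Lipschitz in this norm, the selected gain is at least $\Gamma(c(\sigma^{[i]})-c(\tau))-h$.

Every $\tau\in\Sigma_i\setminus\{\bot\}$ of margin at least $q+h$ is a limit of such plans, so the same bound holds for it. The gain of $\bot$ is never positive. Finally, $\Gamma(d)\le\sum_b d_b$ shows that the selected gain is at most $P(\sigma)-P(\sigma')$. ∎

By induction along the run, $\xi_q$, $\rho_q$ and $\pi_s$ have margins at least $q$, $q-2h$ and $a_s$, respectively, and all are $\preceq\sigma_{\rm init}$. Thus Lemma 3.1 applies to every call. In particular, if anchor $s$ is tested at $q$ and is not updated, then
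$$P(\xi_q)\ge P(\pi_s)-\theta_s,\qquad \operatorname{Gap}(\xi_q,a_s)\le P(\xi_q)-P(\pi_s)+\theta_s+h.\tag{4}$$

**Lemma 3.2 (Anchors).**

(a) Anchor positions are distinct rungs, and no anchor ever reaches or passes an older one.

(b) For each $s$, anchor $s$ eventually exists and keeps a final value $(\pi_s^*,a_s^*)$.

(c) The final positions are dense in $[0,1]$.

*Proof.* (a) At most $k<2^k$ anchors exist during sweep $k$, so Step 5 selects an unoccupied rung. Suppose an anchor is created at the rung $q$ in iteration $k$. It is updated at most once in each later iteration. Its total displacement at any time is therefore less than $\sum_{k'>k}2^{-k'}=2^{-k}$, and it stays at rungs in $(q-2^{-k},q]$. The older anchors lie at multiples of $2^{-k}$ other than $q$, and they cannot move without deleting it.

(b) Anchor $0$ is never visible, so it never changes. Suppose that anchors $0,\dots,s-1$ have settled. Then anchor $s$ can no longer be deleted. If it is absent, the next iteration has no update and creates it. Each of its updates lowers $P(\pi_s)\in[0,W]$ by more than $\theta_s$, so there are finitely many.

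(c) Suppose an open subinterval of $(0,1)$ of length $4d$ contains no final position, and let $2^{-s}\le d/2$. The last creation of anchor $s$ occurs in an iteration $k\ge s$, when the older anchors already have their final values. Some rung is within $d/2$ of the midpoint of the interval. Hence the anchor is created at distance at least $3d/2$ from all older anchors, and afterwards it moves by less than $d/2$. So $|a_s^*-a_t^*|\ge d$ for all large $s$ and all $t<s$. This is impossible in $[0,1]$. ∎

**Lemma 3.3 (Certificates).** For all $k$ and $r$, we have $\operatorname{Gap}(\sigma_k(r),r)\le\varepsilon_k(r)$. Moreover,
$$\int_0^1\varepsilon_k(r)\,dr\le(4W+1)2^{-k}.$$

*Proof.* Consider a block $q_0>\dots>q_J$ that restarts from anchor $s$.

Suppose the next block restarts from $s'$, so that $a_{s'}=q_J-h$. Until that restart, $s'$ is awake and unchanged. No older anchor has been updated in the sweep so far, because that would have deleted $s'$. An older anchor in $(a_{s'},q_0)$ would therefore have caused a restart inside the block, so there is none. It follows that $s'$ is tested at every rung of the block, and (4) holds there.

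Steps 1 and 2, together with (4), give
$$P(\pi_s)\ge P_0\ge\dots\ge P_J\ge P_{J+1}=P_{J+2}.$$
These inequalities also hold for the last block, since $P\ge0$.

We claim that $\operatorname{Gap}(\xi_{q_j},q_j-h)\le P_j-P_{j+2}+h$ for $0\le j\le J$. By (3), the left side is at most $P_j-P(\rho_{q_j})+h$. There are three cases.

- If $j\le J-2$, then $P_{j+2}\le P(\rho_{q_j})$ by Steps 1 and 2.
- If $j\ge J-1$ and the block is the last one, then $P_{j+2}=0\le P(\rho_{q_j})$.
- If $j\ge J-1$ and another block follows, then $a_{s'}\le q_j-h$, and the claim follows from (4).

The gap is nonincreasing in the margin, so the first assertion follows.

Within the block,
$$\sum_{j=0}^J(P_j-P_{j+2})=P_0+P_1-2P_{J+1}\le2\big(P(\pi_s)-P_{J+1}\big).$$
Different blocks restart from different anchors, so telescoping gives
$$\sum_{\text{blocks}}\big(P(\pi_s)-P_{J+1}\big)\le P(\pi_0)+\sum_{s'\ge1}\theta_{s'}\le2W.\tag{5}$$
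Each rung serves an interval of length $h$. By (2), the integral is at most $4Wh+h$. ∎

**Lemma 3.4 (Confinement).** For each $S\ge1$ there is $k_S$ with the following property. Let $a_\beta^*<a_\alpha^*$ be consecutive points of $\{a_0^*,\dots,a_S^*\}$. In every iteration $k\ge k_S$ and at every rung $q\in I:=(a_\beta^*,a_\alpha^*]$, we have $\xi_q\preceq\pi_\alpha^*$, and (4) holds for $s=\beta$.

*Proof.* Consider the last event that creates or updates one of the anchors $0,\dots,S$. It concerns anchor $S$, because any event concerning an older anchor is followed by a creation of $S$. After this event the list is exactly $0,\dots,S$, and nothing more is appended in that iteration. Let $k_S$ be the next iteration.

From then on, anchor $\beta$ is awake, visible from every rung of $I$, and never updated. This gives (4).

We now show, by induction along the run from iteration $k_S$, that the following profiles are all $\preceq\pi_\alpha^*$: the profiles $\xi_q$ and $\rho_q$ with $q\in I$, and the profiles of the anchors $t>S$ located in $I$. Initially there are no such anchors, and by Lemma 3.2(a) none can move into $I$ from outside. The property is preserved by ${\tt Improve}$, so it suffices to check where each new profile comes from.

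- A restart in $I$ uses anchor $\alpha$ or an anchor $t>S$ located in $I$.
- There is always a restart at $a_\alpha^*$. So if $q\in I$ has no restart, then $q+h\in I$. If $q+h$ has none either, then $q+2h\in I$. Thus Step 1 uses only profiles from $I$.
- An anchor $t>S$ in $I$ is not visible from any $q>a_\alpha^*$, because the older anchor $\alpha$ lies in between. It is therefore updated only from profiles $\xi_q$ with $q\in I$.
- An anchor created in $I$ copies some $\xi_q$ with $q\in I$.

This completes the induction. ∎

We can now prove the main result.

**Theorem 3.1 (Rate and exact convergence).** Under Assumptions 2.1 and 2.2, Algorithm 1 has the following properties, where $W=NpB=O(N)$.

(i) For every $r\in(0,1)$ and every $k$, we have $\operatorname{mar}(\sigma_k(r))\ge r$ and $\sigma_k(r)\preceq\sigma_{\rm init}$. In addition,
$$\operatorname{Gap}(\sigma_k(r),r)\le\varepsilon_k(r),\qquad \operatorname{Gap}(\sigma_k(r),r+2^{1-k})\le(W+1)2^{-k}.$$

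(ii) For every $k$, $\int_0^1\varepsilon_k(r)\,dr\le(4W+1)2^{-k}$.

(iii) There is a countable set $E$, depending on the instance, such that the following holds for every $r\in(0,1)\setminus E$. The certificates $\varepsilon_k(r)$ tend to zero and the cost vectors $c(\sigma_k(r))$ converge. The sequence $\sigma_k(r)$ has limit points in $\prod_i\Sigma_i$, and each of them is a Nash equilibrium at margin $r$ with gap zero.

*Proof.* When Step 2 ends, (3) gives $\operatorname{Gap}(\xi_q,q+h)\le Wh+h$. Since $q+h<r+2h$ for $r\in(q-h,q]$, the last inequality in (i) follows. The rest of (i) and (ii) is contained in Lemma 3.3 and the paragraph after Lemma 3.1. We prove (iii) in four steps.

*The exceptional set.* For an interval $I=(a_\beta^*,a_\alpha^*]$ as in Lemma 3.4, put
$$\Delta(I)=P(\pi_\alpha^*)-P(\pi_\beta^*)+\theta_\beta.$$
For $k\ge k_S$ and every rung $q\in I$, that lemma and (1) give
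$$P(\pi_\alpha^*)-\Delta(I)\le P(\xi_q)\le P(\pi_\alpha^*),\qquad \operatorname{Gap}(\xi_q,a_\beta^*)\le\Delta(I)+2^{-k}.\tag{6}$$
In particular, $\Delta(I)\ge0$. For fixed $S$, the sum of $\Delta(I)$ over the $S$ intervals telescopes and is at most $W+\sum_{s\ge1}\theta_s=2W$.

By Lemma 3.2(c), each $r\in(0,1)$ lies in one of these intervals once $S$ is large. Let $\Delta_S(r)$ be the value of $\Delta$ on that interval, and set
$$E=\Big\{r\in(0,1):\ \liminf_{S\to\infty}\Delta_S(r)>0\Big\}.$$
By density, finitely many distinct points lie in distinct intervals for all large $S$. Hence, for each integer $j\ge1$, at most $2Wj$ points have a lower limit greater than $1/j$. So $E$ is countable.

Fix $r\notin E$ and write $\sigma_k=\sigma_k(r)$. Let $S$ be large enough that $r$ lies in some interval $I=(a_\beta^*,a_\alpha^*]$. For $k\ge k_S$, the rung $q$ that serves $r$ also lies in $I$, because $a_\alpha^*$ is a rung. In each step below, we finish by letting $S\to\infty$ along a sequence on which $\Delta_S(r)\to0$.

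*Costs.* By Lemma 3.4, (1) and (6),
$$\|c(\sigma_k)-c(\pi_\alpha^*)\|_1\le3\Delta_S(r)\qquad(k\ge k_S).$$
Hence $c(\sigma_k)$ is a Cauchy sequence.

*Certificates.* For large $k$, the rungs $q-h$ and $q-2h$ lie in the interior of $I$. In (2), the term $P_{j+2}$ is then either $P(\xi_{q-2h})$, or $P(\pi_{s'})-\theta_{s'}$ for an anchor $s'>S$ that restarts at some $q'\in\{q-h,q-2h\}$. In the second case, $P(\pi_{s'})\ge P(\xi_{q'})$. In both cases, (6) gives
$$\varepsilon_k(r)\le\Delta_S(r)+\theta_S+2^{-k}.$$
Hence $\varepsilon_k(r)\to0$.

*Limit points.* They exist by compactness. Let $\sigma_k\to\bar\sigma$ along a subsequence. Then $\operatorname{mar}(\bar\sigma)\ge r$ by continuity. Take any $i$ and any $\tau\in\Sigma_i$ with $\operatorname{mar}_i(\tau,\bar\sigma^{[-i]})\ge r$. The number $a_\beta^*$ is strictly smaller than $r$ and does not depend on $k$. So $\operatorname{mar}_i(\tau,\sigma_k^{[-i]})\ge a_\beta^*$ for all large $k$ in the subsequence. By (6),
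$$\Gamma\big(c(\sigma_k^{[i]})-c(\tau)\big)\le\Delta_S(r)+2^{-k}.$$
Letting first $k$ and then $S$ tend to infinity gives $\Gamma(c(\bar\sigma^{[i]})-c(\tau))\le0$. Thus $\operatorname{Gap}(\bar\sigma,r)=0$. ∎

Since $\sigma_k(r)\preceq\sigma_{\rm init}$, an initially active robot is active in every output and in every limit point. Part (i) also shows that, even for $r\in E$, no limit point admits a profitable deviation of margin greater than $r$. This is the counterpart of the strongly feasible case treated in [1].

We next bound the resources that the algorithm uses.

**Lemma 3.5 (Computational complexity and communication cost).** Iteration $k$ makes at most $(k+3)2^k$ calls to ${\tt Improve}$, whatever the value of $N$. In one call, each robot performs $O(N2^{\nu k})$ operations, where $\nu=(m+3)(n+p+1)$, and broadcasts $O(1)$ numbers. At most one new trajectory is broadcast per call. By the end of iteration $k$, each robot has used $O(2^{nk})$ samples.

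*Proof.* Each replacement in Step 2 lowers $P$ by more than $Wh$, and the potential of the current profile never increases within a block. By (5), a sweep has at most $2/h$ such replacements. Each rung accounts for one further call in Step 2, one in Step 3, and at most $k-1$ in Step 4.

A search has $M+1$ layers of $O(M^{2D})$ nodes. Each node requires $O(M^{m(D+1)+D})$ moves and $O(M)$ parking checks, and each check costs $O(N)$ operations. The total is $O(NM^\nu)$.

The robots announce their gains, and the robot that switches announces its new plan. This lets every robot carry out Steps 1–6. Finally, iteration $k$ uses $O(M^n)$ samples per robot, and these counts sum geometrically. ∎

With a budget of $K$ samples per robot, the mean certificate is therefore $O(NK^{-1/n})$.

**Corollary 3.1 (Certified stopping).** Let $\varepsilon,\gamma\in(0,1)$, and stop at the first $k$ with $\varepsilon_k(r)\le\varepsilon$.

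(a) Whenever the algorithm stops, its output is feasible and has Nash gap at most $\varepsilon$. It stops for every $r\notin E$.

(b) If $r$ is uniform on $(0,1)$, then with probability at least $1-\gamma$ it stops with $2^k=O(N/(\varepsilon\gamma))$. For fixed $n,m,p,L,T$, the number of operations is then polynomial in $N/(\varepsilon\gamma)$.

(c) If the algorithm is not stopped, then for almost every $r$ we have $\varepsilon_k(r)\le k^22^{-k}$ for all large $k$.

*Proof.* Part (a) follows from Theorem 3.1(i) and (iii). By (ii) and Markov's inequality, the set $\{r:\varepsilon_k(r)>t\}$ has measure at most $(4W+1)2^{-k}/t$. Taking $t=\varepsilon$ and using Lemma 3.5 gives (b). Taking $t=k^22^{-k}$ and using the Borel–Cantelli lemma gives (c). ∎

### D. Comparison

We compare Algorithm 1 with arbitrary *sampling algorithms*. Such an algorithm knows $r$, $\sigma_{\rm init}$ and all the data except the functions $g_i^F$, which it evaluates at adaptively chosen points. It may be centralized and randomized, and its computation is unrestricted. The *loss* of an output $\sigma$ is $\operatorname{Gap}(\sigma,r)$ if $\operatorname{mar}(\sigma)\ge r$, and $1$ otherwise.

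**Theorem 3.2 (Optimality of the rate).** Let $n\ge2$, $m=n$, $p=L=1$ and $T=4+\sqrt n$. Consider a sampling algorithm for $N$ robots that evaluates each $g_i^F$ at most $K\ge1$ times. There is an instance satisfying Assumptions 2.1 and 2.2, with all robots initially active, on which
$$\int_0^1\mathbb E[\text{loss at margin } r]\,dr\ \ge\ \tfrac1{32}\min\{1,NK^{-1/n}\}.$$

*Proof.* Each robot has the dynamics $\dot x=u$ with $\|u\|\le1$ and starts at $(-1,0,\dots,0)$. In this proof, subscripts on $x$ and $z$ denote coordinates. Put $\ell_i=0$, $\kappa_i(x)=\min\{1,\max\{0,2-x_1\}\}$ and $g_i^G=\psi_{ij}=1$. In $\sigma_{\rm init}$, every robot stays at its start. Let
$$\eta=\min\Big\{\frac1N,\ \frac18(2K+2)^{-1/n}\Big\},\qquad r_i=\frac{i-1}N.$$

Join the planar segments $[0,1]\times\{4j\eta\}$, $j\in\mathbb Z$, alternately at their right and left ends to form a serpentine curve. Let the wall $V$ be the product of this curve with $\mathbb R^{n-2}$. Every path from $\{x_1<0\}$ to $\{x_1>1\}$ meets $V$.

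Let $H\subset V$ consist of the points $z$ with
$$z_1\in\big(\tfrac14+4\eta\mathbb Z\big)\cap\big[\tfrac14,\tfrac34\big],\qquad z_2,\dots,z_n\in4\eta\mathbb Z\cap[0,1].$$
Then $|H|\ge(8\eta)^{-n}\ge2K+2$, and the open balls of radius $2\eta$ about these points are disjoint. Independently for each robot, choose a *hole* $z\in H$ uniformly at random and put
$$g_i^F(x)=r_i+\max\{\operatorname{dist}(x,V),\ 2\eta-\|x-z\|\}.$$
This function is $1$-Lipschitz and is at least $1$ at the start. Outside the ball about $z$ it equals $r_i+\operatorname{dist}(x,V)$.

Fix $r\in(r_i,r_i+\eta)$. Of the two corridors adjacent to $z$, one opens to the left and the other to the right. Robot $i$ can move within $\{x_1=-1\}$ to the center line of the first corridor and follow that line. It can then cross the wall perpendicularly at $z$ and follow the center line of the second corridor to $x_1=2$. This path has length at most $\sqrt n+3+6\eta\le T$, margin at least $r_i+\eta$, and cost zero.

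An output with loss less than $1$ must therefore be feasible and take robot $i$ into $\{x_1>1\}$. Since $r>r_i$, the first point at which this trajectory meets $V$ lies in the ball about $z$.

Fix the random seed and the other robots' holes, and run the algorithm with $g_i^F$ replaced by $r_i+\operatorname{dist}(\cdot,V)$. Consider its queries to this function, together with the first point, if any, at which its output for robot $i$ meets $V$. These points meet at most $K+1$ of the balls. For every other choice of $z$, the true run is identical and has loss at least $1$. So the expected loss is at least $1/2$.

The $N$ intervals $(r_i,r_i+\eta)$ are disjoint. Hence some choice of holes makes the integral at least $N\eta/2$. Since $(2K+2)^{1/n}\le2K^{1/n}$, the claim follows. ∎

Call an anytime sampling algorithm *safe* if, on every instance, each output follows finitely many queries and almost surely has margin at least $r$. Algorithm 1 is safe.

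**Theorem 3.3 (Necessity of the exceptional set).** For every countable $E\subset(0,1)$, there is a one-robot instance satisfying Assumptions 2.1 and 2.2 with the following property. For every safe algorithm and every $r\in E$, almost surely the Nash gaps of the outputs are bounded away from zero and no limit point is a Nash equilibrium.

*Proof.* Enumerate $E=\{e_1,e_2,\dots\}$. Take $\dot x=u\in[-1,1]$, $x^{\rm init}=0$, $T=2$, $\ell=0$ and $g^G=1$. The terminal cost is $1-x/2$, truncated to $[0,1]$. The initial plan stays at $0$.

Obtain $g^F$ from the graph of $1-x$ by inserting, for each $j$, a horizontal piece of length $2^{-j}$ at height $e_j$, keeping $g^F(0)=1$. This function is nonincreasing and $1$-Lipschitz. Its $j$th plateau is an interval $[y_j,y_j+2^{-j}]\subset(0,2)$.

Let $r=e_j$. Suppose that, with positive probability, some output travels beyond $y_j$. It then crosses an open interval with rational endpoints that lies in the plateau and contains none of the preceding queries. There are countably many outputs and countably many such intervals. So this event has positive probability for one fixed output and one fixed interval $I$.

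On that event, the run is unchanged if $g^F$ is replaced by the $1$-Lipschitz function $g^F-\operatorname{dist}(\cdot,\mathbb R\setminus I)$. The output is infeasible for the new instance, which contradicts safety.

Thus, almost surely, every output and every limit point is inactive or ends at some $x\le y_j$. Driving to $y_j+2^{-j}$ is feasible and gains at least $2^{-j-1}$. ∎

Table I summarizes the comparison with the two closest planners.

**Table I.** Guarantees of three game-theoretic planners.

| | iNash-trajectory [1] | Nested search [4] | margin-Nash |
|---|---|---|---|
| Costs | Separate, continuous, vector | Coupled, integral, scalar | Separate, Lipschitz integral-plus-terminal, vector |
| Deviations excluded by the proof | Strongly feasible | Paths of a fixed graph | All, except at countably many margins |
| Rate in the continuous game | None given | None given | $O(NK^{-1/n})$ in the mean over margins |
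| Search | Enumerates each robot's paths | Joint, with branching exponential in $N$ | Single-robot, polynomial in $N$ and $K$ |

## IV. Example

The following example shows that a generic margin does not by itself make best responses converge to an equilibrium.

Take three robots, $T=1$, no running costs, and $g_i^F=g_i^G=1$. Robots 1 and 2 have scalar states $y$ and $z$, which start at $1$ and have velocities in $[-1,0]$. Robot 3 has the state $(v,w)$, which starts at $(0,0)$ and has velocity in $[0,1]^2$. The terminal costs are $y$, $z$ and $\min\{1,2-2v\}$, respectively. Put
$$\begin{aligned}
\psi_{12}&=\min\{2y-z,\,2z-y\}+31(1-t),\\
\psi_{13}&=y-10v|w-y|+31(1-t),\\
\psi_{23}&=z-10v|w-z|+31(1-t).
\end{aligned}$$
All coordinates stay in $[0,1]$, and truncating the arguments to this interval makes the data globally Lipschitz. Each $\psi_{ij}$ is nonincreasing along all trajectories, so only the terminal states matter. The profile in which nobody moves has margin $1$. Thus Assumptions 2.1 and 2.2 hold.

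Fix any $r\in(0,1)$. Starting from this profile, let the robots play exact best responses cyclically in the order $1,2,3$, switching only for a strict gain. While $v=0$, robot 1 chooses $y=(z+r)/2$ and robot 2 then chooses $z=(y+r)/2$. At each turn of robot 3 we therefore have $y-r=2a$ and $z-r=a$ for some $a>0$.

To gain, robot 3 needs $v>1/2$. Feasibility would then require $5|w-y|\le2a$ and $5|w-z|\le a$. This gives $a=y-z\le3a/5$, which is false. So robot 3 never moves, and $(y,z)\to(r,r)$.

In the limit, the choice $(v,w)=(1,r)$ is feasible and lowers the cost of robot 3 from $1$ to $0$. Every limit point of exact best response thus has Nash gap $1$, for every $r\in(0,1)$. On the same instance, Theorem 3.1 shows that the limit points of Algorithm 1 are Nash equilibria for all but countably many $r$.

## V. Conclusions

For finite-horizon Lipschitz planning games with separate costs and an initial profile with slack, single-robot searches suffice to converge to the set of exact Nash equilibria at all but countably many safety margins. The mean Nash gap decays at the optimal rate in the point-sampling model for $n\ge2$, and the exceptional set cannot be removed in that model.

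Two questions remain open. The exponent in our running time is large, and the lower bound concerns only the number of samples. Also, we prove convergence of the costs and convergence to the set of equilibria, but not convergence of the trajectories to a single equilibrium.
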